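# MINIMAX POLYNOMIAL DENSITY ESTIMATION ON CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $K\subset\mathbb R^d$ be any convex body, $1\le p<\infty$ and $s>0$. We consider the densities on $K$ whose best $L^p$ approximation by polynomials of degree $m$ is $O(m^{-s})$. A polynomial estimator, depending on $s$ and $p$ and not necessarily nonnegative, is shown to attain the minimax $L^p$ rate for these densities and for no others. If $p<4$ and $s>d(1-2/p)$, the rate is $n^{-s/(2s+d)}$ on every $K$, and this range cannot be enlarged. For $p=2$ one estimator serves all $s$. The main tool is the boundedness in $L^q$, $q<2$, of the normalized reciprocal Christoffel functions of $K$.

**1. Introduction.** Let $K$ be a convex body in $\mathbb R^d$ and let $\mathbb B$ be the Euclidean unit ball. After an affine change of variables we assume, by John's theorem, that $\mathbb B\subset K\subset d\mathbb B$. We write $\Pi_m$ for the polynomials of total degree at most $m$, $|A|$ for Lebesgue measure and $\|\cdot\|_r$ for the norm or quasi-norm of $L^r(K)$. For $1\le p<\infty$ and $s>0$ put

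$$E_m(g)_p=\inf_{P\in\Pi_m}\|g-P\|_p,\qquad \|g\|_{s,p}=\|g\|_p+\sup_{m\ge0}(m+1)^sE_m(g)_p .$$

Let $\mathcal F(L)$ be the set of densities with $E_m(f)_p\le L(m+1)^{-s}$ for all $m\ge0$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$ and on the exponents involved. Note that $\|f\|_{s,p}\lesssim1+L$ on $\mathcal F(L)$.

For a unit vector $\xi$ let $b_\xi=\max_{z\in K}z\cdot\xi\in[1,d]$ and $\ell_\xi(x)=b_\xi-x\cdot\xi$. Dubiner's metric [11] on $K$ is

$$\rho(x,y)=\max_\xi\left|\sqrt{\ell_\xi(x)}-\sqrt{\ell_\xi(y)}\right|.$$

Its closed balls are denoted by $B(x,h)$. Clearly $|x-y|\lesssim\rho(x,y)\le|x-y|^{1/2}$. We use three results of Dai and Prymak ([7], Theorems 2.1–2.3), in which the constants depend only on $d$:

1° $|B(x,2h)|\le4^d|B(x,h)|$.

2° $|P(x)-P(y)|\lesssim m\rho(x,y)\|P\|_\infty$ for $P\in\Pi_m$.

3° For $z\in K$ and $m\ge1$ there is $\psi_z\in\Pi_m$ with $\psi_z(z)=1$ and $0\le\psi_z(x)\le C\exp(-c\sqrt{m\rho(x,z)})$ on $K$.

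For $m\ge1$ define

$$\Lambda_m(x)=|B(x,1/m)|^{-1},\qquad\tau_m(x,y)=1+m\rho(x,y).$$

The function $\Lambda_m$ is nondecreasing in $m$. From the bounds for $\rho$ and from 1° we get

$$m^d\lesssim\Lambda_m\lesssim m^{2d},\qquad\Lambda_{2m}\le4^d\Lambda_m,\qquad\Lambda_m(y)\lesssim\tau_m(x,y)^{2d}\Lambda_m(x),\tag{1.1}$$

and, summing over dyadic annuli,

$$\int_K\tau_m(x,y)^{-a}\,dy\lesssim1/\Lambda_m(x)\qquad\text{for }a>2d.\tag{1.2}$$

The rate of estimation will be determined by the numbers

$$W_m=\sup\{\|\Lambda_mg\|_{p/2}:\|g\|_{s,p}\le1\}.\tag{1.3}$$

They are nondecreasing, $m^d\lesssim W_m\lesssim m^{2d}$, and $W_{2m}\le4^dW_m$.

Ciesielski [4] treated the case $d=1$, $p=2$, $s=2\alpha<2$. He proved that $E_m(f)_2=O(m^{-s})$, or equivalently $\omega_{2,\varphi}(f;\delta)=O(\delta^s)$, holds exactly when his estimator has mean square error $O(n^{-2s/(2s+2)})$. An $L^p$ sequel on the interval is [5]. The Main Theorem in Section 4 gives such an equivalence at the minimax rate, for every convex body, every finite $p\ge1$ and every $s>0$. In the case of [4] the mean square error becomes $O(n^{-2s/(2s+1)})$.

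Among later results, the closest are the following.

- Cleanthous, Georgiadis, Kerkyacharian, Petrushev and Picard [6] give upper bounds on doubling spaces carrying a heat kernel with Gaussian estimates, such as the interval, the ball and the simplex. Their rates involve the doubling exponent, which is 2 for Lebesgue measure on an interval. Their adaptive results require Ahlfors regularity, which fails here.
- For Gaussian white noise on an interval, nearly matching upper and lower bounds over Jacobi–Besov classes are in [14] and [18].
- Over Hölder classes, beta and Dirichlet kernel estimators fail to be minimax when $p\ge4$ ([2], [1]). Pointwise estimation under Hölder conditions on general domains is studied in [3].
- On the line, Besov spaces were characterized by rates of estimation in [15].

The bound $\Lambda_m\lesssim m^{2d}$, which comes from doubling, leads only to the exponent of [4]. The new ingredient is Theorem 3.7, which holds without any regularity of $\partial K$.

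**2. Averaging and polynomial operators.** A measurable $G\ge0$ is called *$m$-tempered* if $G(y)\lesssim\tau_m(x,y)^{7d}G(x)$ for $x,y\in K$. Sums and geometric means of $m$-tempered functions are $m$-tempered. So are $k$-tempered functions with $k\le2m$. Examples are $\Lambda_m$ and, for $P\in\Pi_m$, the maximal function of Peetre's type

$$P^*(x)=\sup_{y\in K}|P(y)|\,\tau_m(x,y)^{-7d}.$$

The first lemma adapts the usual argument for this maximal function.

LEMMA 2.1. *Let $P\in\Pi_m$ and $1/2\le r<\infty$. Then*

(a) $|P(x)-P(y)|\lesssim m\rho(x,y)P^*(x)$ *whenever* $m\rho(x,y)\le1$;

(b) $\|P^*\|_r\lesssim\|P\|_r$ *and* $\|\Lambda_mP^*\|_r\lesssim\|\Lambda_mP\|_r$;

(c) $|P|\lesssim\Lambda_m^{1/r}\|P\|_r$.

Proof. By 3°, $\|P\psi_x\|_\infty\lesssim P^*(x)$. Part (a) follows by applying 2° to both brackets in

$$P(y)-P(x)=[(P\psi_x)(y)-(P\psi_x)(x)]+P(y)[\psi_x(x)-\psi_x(y)].$$

Hence there is $\varepsilon=\varepsilon(d)\in(0,1)$ such that $|P(y)|\le|P(z)|+\frac12P^*(y)$ for $z\in B(y,\varepsilon/m)$. Since $P^*(y)\le\tau_m(x,y)^{7d}P^*(x)$, we obtain

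$$P^*(x)\le2\sup_y\Big(\tau_m(x,y)^{-7d}\inf_{B(y,\varepsilon/m)}|P|\Big).$$

Bounding the infimum of $|P|^r$ by its mean and using 1° gives

$$P^*(x)^r\lesssim\int_K|P(z)|^r\tau_m(x,z)^{-7dr}\Lambda_m(z)\,dz.$$

Now (c) follows from (1.1). For (b) integrate in $x$, in the second case after multiplying by $\Lambda_m(x)^r\lesssim\tau_m(x,z)^{2dr}\Lambda_m(z)^r$. Inequality (1.2) applies because $5dr>2d$. ∎

By (c), 3° and (1.2), $\Lambda_m(x)$ is comparable to the reciprocal Christoffel function $\sup\{P(x)^2:P\in\Pi_m,\ \|P\|_2\le1\}$.

Let $0<\eta\le1/2$ and let $\{z_i\}$ be a maximal $\eta/m$-separated subset of $(K,\rho)$. Assign each point of $K$ to the first of its nearest points $z_i$. This partitions $K$ into cells $Q_i$ with $B(z_i,\eta/3m)\subset Q_i\subset B(z_i,\eta/m)$. With $\psi_i=\psi_{z_i}$ define

$$H_mg=\sum_i\frac{1_{Q_i}}{|Q_i|}\int_{Q_i}g,\qquad T_mG=\sum_iG(z_i)\psi_i\in\Pi_m .$$

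The operator $H_m$ is a contraction in $L^p$. Lemma 2.1(a) gives $|P-H_mP|\le C\eta P^*$ for $P\in\Pi_m$, with $C=C(d)$. By Lemma 2.1(b), 2° and 1° we can therefore fix $\eta=\eta(d,p)$ so that

$$\|P\|_p\le2\|H_mP\|_p\ \text{ for }P\in\Pi_m,\qquad\psi_i\ge\tfrac12\ \text{ and }\ \Lambda_m\asymp|Q_i|^{-1}\ \text{ on }Q_i.\tag{2.2}$$

LEMMA 2.3. *If $G$ is $m$-tempered, then $T_mG\asymp G$. If $G_j$ is $2^j$-tempered and $\|G_j\|_p\lesssim2^{-js}$ for $j=0,\dots,J$, then there is $F\in\Pi_{2^J}$ with $F\asymp\sum_jG_j$ and $\|F\|_{s,p}\lesssim1$.*

Proof. The lower bound for $T_mG$ follows from $\psi_i\ge1/2$ on $Q_i$. By 3°, (2.2), (1.1) and (1.2),

$$T_mG(x)\lesssim G(x)\sum_i\tau_m(x,z_i)^{-5d}\lesssim G(x)\Lambda_m(x)\int_K\tau_m(x,y)^{-3d}dy\lesssim G(x).$$

For the second part take $F=\sum_jT_{2^j}G_j$ and note that $E_k(F)_p\lesssim\sum_{2^j>k}2^{-js}$. ∎

If $\|g\|_{s,p}\le1$, differences of best approximations give an expansion

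$$g=\sum_{j\ge0}P_j,\qquad P_j\in\Pi_{2^j},\qquad\|P_j\|_p\lesssim2^{-js},\qquad\|P_j\|_\infty\lesssim2^{j(2d/p-s)}.\tag{2.4}$$

The last bound comes from Lemma 2.1(c) and (1.1). By Hölder's inequality it follows that

$$\|g\|_b\lesssim\|g\|_{s,p}\qquad\text{if }b\ge p\text{ and }2d(1/p-1/b)<s.\tag{2.5}$$

LEMMA 2.6. *For $m\ge1$:*

(a) $m^{-s}\|\Lambda_m\|_p\lesssim W_m$;

(b) $\|\Lambda_mH_mg\|_{p/2}\lesssim W_m\|g\|_{s,p}$;

(c) *there is an $m$-tempered $F\in\Pi_m$ with $F\ge1$, $\|F\|_{s,p}\lesssim1$ and $\|\Lambda_mF\|_{p/2}\asymp W_m$.*

Proof. Put $J=[\log_2m]$ and $G'=m^{-s}\Lambda_m/\|\Lambda_m\|_p$. Then $\|\Lambda_mG'\|_{p/2}=m^{-s}\|\Lambda_m\|_p$, and (a) follows from Lemma 2.3 with the single term $G_J=G'$.

Let $\|g\|_{s,p}\le1$ and $P=\sum_{j\le J}P_j$. Then $\|P\|_{s,p}\lesssim1$ and $\|g-P\|_p\lesssim m^{-s}$. Since $|H_mP|\lesssim P^*$, Lemma 2.1(b) and Hölder's inequality give

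$$\|\Lambda_mH_mg\|_{p/2}\lesssim\|\Lambda_mP\|_{p/2}+m^{-s}\|\Lambda_m\|_p\lesssim W_m.$$

For (c) choose $g$ with $\|\Lambda_mg\|_{p/2}\ge W_m/2$. Put $G=1+G'+\sum_{j\le J}P_j^*$, where $P_j^*$ is formed with $\tau_{2^j}$. Then

$$W_m\lesssim\|\Lambda_mP\|_{p/2}+m^{-s}\|\Lambda_m\|_p\le2\|\Lambda_mG\|_{p/2}.$$

Lemmas 2.1(b) and 2.3 supply a polynomial comparable to $G$. A constant multiple of it has the required properties. ∎

**3. Integrability properties of the functions $\Lambda_m$.** For a convex function $w:\mathbb R^d\to\mathbb R$ and $t>0$ let

$$\Delta_v^2w(x)=w(x+v)-2w(x)+w(x-v),\qquad S_w(x,t)=\{v:\Delta_v^2w(x)\le t^2\},$$

$$\Gamma_w(x,t)=\{\pi:\ w(y)\ge w(x)+\pi\cdot(y-x)-t^2\text{ for all }y\}.$$

The set $S_w(x,t)$ is a closed, convex, symmetric neighbourhood of 0, and $\Gamma_w(x,t)$ is compact and convex. Both increase with $t$, and $S_w(x,2t)\subset4S_w(x,t)$. The numbers $1,\frac12,\frac14,\dots$ are called *dyadic*, and $S^\circ$ is the polar of $S$.

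The sets $S_w$ share a familiar property of Macbeath regions (cf. [12]):

$$\begin{aligned}z\in x+\tfrac12S_w(x,t)&\ \Rightarrow\ S_w(x,t)\subset4S_w(z,t),\\ z\in x+\tfrac18S_w(x,t)&\ \Rightarrow\ S_w(z,t)\subset4S_w(x,t).\end{aligned}\tag{3.1}$$

Indeed, after subtracting an affine function supporting $w$ at $x$, we have $0\le w\le t^2$ on $x+S_w(x,t)$. Thus $\Delta_v^2w(z)\le2t^2$ for $v\in\frac12S_w(x,t)$, and halving $v$ gives the first line. The second line follows by applying the first twice.

The next two proofs combine Vitali's selection with a stopping time. Coverings by sections are used in a related way for the Monge–Ampère equation (see [9]). Here nothing is assumed about the Monge–Ampère measure.

LEMMA 3.2. *Let $Z$ be measurable, $V$ a convex body and $\lambda>0$. Suppose that for each $z\in Z$ there is a dyadic $t=t(z)$ with*

$$|S_w(z,t)|\le\lambda t^d,\qquad\Gamma_w(z,t)\subset V.$$

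*Then $|Z|\lesssim\lambda^2|V|$.*

Proof. Fix $z\in Z$ and write $S=S(z)$ and $\Gamma=\Gamma(z)$ for the two sets at $t=t(z)$. Put $\tilde w(v)=w(z+v)-w(z)$. If $e\in t^2S^\circ$, then by convexity $e\cdot v\le t^2+\Delta_v^2w(z)$ for all $v$, that is,

$$-\tilde w(-v)\le\tilde w(v)+t^2-e\cdot v.$$

The left side is concave and the right side convex, so some affine function $a+\pi\cdot v$ lies between them. Taking $v=0$ gives $0\le a\le t^2$. Consequently $\pi$ and $\pi+e$ belong to $\Gamma$, and so $t^2S^\circ\subset\Gamma-\Gamma$.

The centroid $\pi_0$ of $\Gamma$ satisfies $\pi_0-\Gamma\subset d(\Gamma-\pi_0)$. Hence $\Gamma\supset\pi_0+2A$, where $A=A(z)=t^2S^\circ/(2d+2)$. Put $\Gamma'(z)=\pi_0+A$. John's theorem gives $|S||S^\circ|\gtrsim1$, whence

$$|\Gamma'(z)|\gtrsim t^{2d}/|S|\ge\max(t^d/\lambda,\ |S|/\lambda^2).$$

For $t=1,\frac12,\dots$ in turn, select a maximal family of points $y$ with $t(y)=t$ such that all sets $\Gamma'(y)$ selected so far are disjoint. Each stage is finite, and $\sum|S(y)|\lesssim\lambda^2|V|$ over the selected points.

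For any $z\in Z$ there are a selected $y$ with $t(y)\ge t(z)$ and a point $\pi\in\Gamma'(z)\cap\Gamma'(y)$. For $e\in A(y)$ we have $\pi+e\in\Gamma(y)$ and $\pi\in\Gamma(z)$. Adding the two defining inequalities gives $e\cdot(z-y)\le2t(y)^2$. Therefore $z\in y+4(d+1)S(y)$, and the lemma follows. ∎

Lemma 3.2 controls the volume of $S_w(x,t)/t$ at each scale. We need the volume of the intersection over all scales, although these sets may be elongated in different directions.

LEMMA 3.3. *Let $u:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, and let*

$$D(x)=\{v\in\mathbb B:\ \Delta_{tv}^2u(x)\le t^2\text{ for all }t>0\}.$$

*Then $\int_{d\mathbb B}|D(x)|^{-q}dx\le C(d,q)$ for $0<q<2$.*

Proof. A *box* is a set $R=x_0+\frac12t_0\mathcal E$, given together with a dyadic $t_0$ and a centred ellipsoid $\mathcal E$ such that $t_0\mathcal E\subset S_u(x_0,t_0)$. Fix $0<\delta<8^{-d}$. No constant below depends on $\delta$.

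*Step 1: stopping.* Given a box, subtract from $u$ an affine function supporting it at $x_0$ and add $\|x-x_0\|_{\mathcal E}^2$, where $\|\cdot\|_{\mathcal E}$ is the norm with unit ball $\mathcal E$. Call the result $w$. Then

$$S_w(y,t)\subset S_u(y,t)\cap t\mathcal E,\qquad0\le w\le2t_0^2\ \text{ on }x_0+t_0\mathcal E.$$

The second property implies

$$S_w(y,t_0)\supset\tfrac18t_0\mathcal E\ \text{ for }y\in R,\qquad\Gamma_w(z,t_0)\subset12t_0\mathcal E^\circ\ \text{ for }z\in x_0+\tfrac34t_0\mathcal E.\tag{3.4}$$

For $y\in R$ let $t(y)$ be the largest dyadic $t\le t_0$ with $|S_w(y,t)|\le\delta|t\mathcal E|$. Put $t(y)=0$ if there is none. By (3.4), $t(y)<t_0$. Since $S_w(y,2t)\subset4S_w(y,t)$, every dyadic $t\in[t(y),t_0]$ satisfies

$$|S_w(y,t)|\ge2^{-d}\delta|t\mathcal E|,\qquad\text{and hence}\qquad S_u(y,t)\supset S_w(y,t)\supset c\delta t\mathcal E.\tag{3.5}$$

For the last inclusion map $t\mathcal E$ onto $\mathbb B$. A symmetric convex subset of $\mathbb B$ with inradius $r$ lies in a slab of width $2r$, so its volume is $\lesssim r$.

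*Step 2: the children of a box.* Let $\sigma=1/(34\sqrt d)$. Going through the positive values of $t(y)$ in decreasing order, select maximal families of points $y_i\in R$ for which the sets $y_i+\sigma S_i$ are disjoint. Here $t_i=t(y_i)$ and $S_i=S_w(y_i,t_i)$. Each stage is finite by (3.5).

Choose centred ellipsoids with $t_i\mathcal E_i\subset S_i\subset\sqrt d\,t_i\mathcal E_i$. The boxes $R_i=y_i+\frac12t_i\mathcal E_i$ are called the children of $R$.

If $t(y)>0$, then $y+\sigma S_w(y,t(y))$ meets some $y_i+\sigma S_i$ with $t_i\ge t(y)$, say at $z$. By (3.1),

$$S_w(y,t(y))\subset4S_w(z,t_i)\subset16S_i.$$

Thus $y\in y_i+17\sigma S_i\subset R_i$. So every $y\in R$ with $t(y)>0$ lies in a child with $t_i\ge t(y)$.

The set $Z=\bigcup_i(y_i+\sigma S_i)$ lies in $x_0+\frac34t_0\mathcal E$. On its $i$-th piece, (3.1) gives $|S_w(z,t_i)|\le4^d\delta|\mathcal E|t_i^d$. Lemma 3.2 and (3.4) yield

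$$|Z|\lesssim\delta^2|\mathcal E|^2t_0^d|\mathcal E^\circ|\lesssim\delta^2|R|.$$

The pieces of $Z$ are disjoint. Together with (3.5) this shows that, for some $c_1,C_1$ depending only on $d$,

$$\mathcal E_i\subset\mathcal E,\qquad|\mathcal E_i|\ge c_1\delta|\mathcal E|,\qquad\sum_i|R_i|\le C_1\delta^2|R|.\tag{3.6}$$

*Step 3: iteration.* Every ball $R^0$ of radius $1/4$ is a box, with $t_0=1$ and $\mathcal E=\frac12\mathbb B$. Let $\Omega_k$ be the union of its descendants of generation $k$. Then $|\Omega_k|\le(C_1\delta^2)^k|R^0|$.

Given $y\in R^0$, keep passing to a child containing $y$ with $t_i\ge t(y)$, until a box with $t(y)=0$ is reached. If $C_1\delta^2<1$, this process terminates for almost all $y$. Suppose it ends in generation $k$, at a box with ellipsoid $\mathcal E'$. Then $y\in\Omega_k$.

The ellipsoids decrease along the chain, and the ranges of $t$ in (3.5) cover all dyadic numbers. Hence $c\delta t\mathcal E'\subset S_u(y,t)$ for every dyadic $t$. It follows that $\frac12c\delta\mathcal E'\subset D(y)$: for $t\le2$ use the monotonicity of $S_u$, and for $t\ge2$ the Lipschitz condition. By (3.6), $|D(y)|\gtrsim\delta^d(c_1\delta)^k$. Therefore

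$$\int_{R^0}|D(y)|^{-q}dy\lesssim\delta^{-dq}\sum_{k\ge0}(C_1c_1^{-q}\delta^{2-q})^k.$$

The series converges for small $\delta=\delta(d,q)$. It remains to cover $d\mathbb B$ by finitely many balls $R^0$. ∎

THEOREM 3.7. *For every convex body $K$ with $\mathbb B\subset K\subset d\mathbb B$, the function $\Lambda^*=\sup_mm^{-d}\Lambda_m$ satisfies*

$$\|\Lambda^*\|_q\le C(d,q)\qquad\text{for }0<q<2.$$

*On the other hand, $\|\Lambda_m\|_2\gtrsim m^d\sqrt{\log m}$.*

Proof. Let $u$ be the Minkowski functional of $K$, which is 1-Lipschitz. Fix $x$ with $\omega=1-u(x)>0$ and a subgradient $\pi$ of $u$ at $x$. Put

$$D'=\{v\in D(x):|\pi\cdot v|\le\sqrt\omega\}.$$

The set $D(x)$ is symmetric and convex, and $|\pi\cdot v|\le1$ on it. By Brunn's theorem its parallel sections decrease in volume away from the origin. Hence $|D'|\ge\sqrt\omega\,|D(x)|$.

For $v\in D'$ and real $t$,

$$u(x+tv)\le u(x)+t\pi\cdot v+\Delta^2_{tv}u(x)\le1-\omega+|t|\sqrt\omega+t^2\le1+2t^2.$$

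Since $y\cdot\xi\le b_\xi u(y)$ for all $y$, we get $\ell_\xi(x)-tv\cdot\xi+2dt^2\ge0$ for all $t$. Thus $(v\cdot\xi)^2\le8d\,\ell_\xi(x)$.

Now let $t=1/(2m\sqrt d)$ and $y=(1-t^2)x+tv/\sqrt{8d}$. For each $\xi$,

$$\ell_\xi(y)\ge\tfrac34\ell_\xi(x)-t\sqrt{\ell_\xi(x)}+t^2\ge0,\qquad|\ell_\xi(y)-\ell_\xi(x)|\le dt^2+t\sqrt{\ell_\xi(x)}.$$

The first inequality shows that $y\in K$. The second shows that $h=|\sqrt{\ell_\xi(y)}-\sqrt{\ell_\xi(x)}|$ satisfies $h^2\le dt^2+th$, so $h\le1/m$. Thus $B(x,1/m)$ contains a translate of $tD'/\sqrt{8d}$, and

$$\Lambda^*(x)\lesssim(1-u(x))^{-1/2}|D(x)|^{-1}.$$

For $r\ge1$ we have $\Delta^2_{tv}u(rx)=r\Delta^2_{tv/r}u(x)$, so $D(x)\subset D(rx)$. Along each ray from 0, therefore, $|D|^{-q}$ is nonincreasing while $(1-u)^{-q/2}$ increases. Chebyshev's integral inequality on each ray gives

$$\int_K(\Lambda^*)^q\lesssim\int_0^1(1-r)^{-q/2}r^{d-1}dr\int_K|D(x)|^{-q}dx,$$

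and Lemma 3.3 proves the first assertion.

For the second, choose $\xi$ with $x\cdot\xi=b_\xi u(x)$, so that $\ell_\xi(x)\le d\omega$. The ball $B(x,1/m)$ has Euclidean diameter $\lesssim1/m$ and lies in a slab of width $\lesssim(\sqrt\omega+1/m)/m$. Hence $\Lambda_m\gtrsim m^d/(\sqrt{1-u}+1/m)$, and it remains to square and integrate. ∎

To describe the size of $W_m$ put

$$\theta=d(1-2/p)-\min(s,2d/p),\qquad\nu=\tfrac2p\,1_{\{\theta=0\}}+1_{\{s=2d/p\}}.$$

Observe that $\theta<0$ if and only if $p<4$ and $s>d(1-2/p)$.

PROPOSITION 3.8. *Let $m\ge2$.*

(a) *If $\theta<0$, then $W_m\asymp m^d$. If $\theta\ge0$, then $W_m=O(m^{d+\theta+\varepsilon})$ for each $\varepsilon>0$.*

(b) *If $p\ge4$, then $W_m\gtrsim m^d\sqrt{\log m}$.*

(c) *If $\theta\ge0$ and $K$ is a polytope, then $W_m\gtrsim m^{d+\theta}(\log m)^\nu$, with a constant depending also on $K$. For $d=1$ the reverse inequality holds as well.*

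Proof. (a) For small $\varepsilon>0$ define

$$\frac1b=\frac1p-\frac{\min(s,2d/p)}{2d}+\varepsilon,\qquad\frac1a=\frac2p-\frac1b=\frac12-\frac\theta{2d}-\varepsilon.$$

By Hölder's inequality and (2.5), $W_m\lesssim\|\Lambda_m\|_a$. If $\theta<0$, then $a<2$ and Theorem 3.7 applies. Otherwise that theorem and (1.1) give $\|\Lambda_m\|_a\lesssim m^{2d-dq/a}$ for $q<2$. The exponent tends to $d+\theta$ as $q\to2$ and $\varepsilon\to0$.

(b) Take $g$ constant in (1.3) and use Theorem 3.7.

(c) Let $x_0$ be a vertex. Using in the definition of $\rho$ the normals of $d$ independent facets through $x_0$, we enclose $B(x,1/m)$ in a parallelepiped and find

$$\Lambda_m(x)\gtrsim m^d\big(\sqrt{|x-x_0|}+1/m\big)^{-d}.$$

By (1.2), the functions $G_j=2^{j(2d/p-s)}\tau_{2^j}(x_0,\cdot)^{-7d}$, $j\le J=[\log_2m]$, satisfy the hypotheses of Lemma 2.3. Put

$$K_k=x_0+4^{-k}(K-x_0),\qquad A_k=\sum_{j\le k}2^{j(2d/p-s)}.$$

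On $K_k\setminus K_{k+1}$, $k\le J$, we have $\Lambda_m\gtrsim m^d2^{kd}$ and $\sum_jG_j\gtrsim A_k$. Hence

$$W_m\gtrsim m^d\Big(\sum_{k\le J}4^{-kd}(2^{kd}A_k)^{p/2}\Big)^{2/p}\asymp m^{d+\theta}(\log m)^\nu.\tag{3.9}$$

For $K=[-1,1]$ the definition of $\rho$ gives $\Lambda_m(x)\asymp m/(\sqrt{1-|x|}+1/m)$. Let $I_k=\{x:1-|x|\le4^{-k}\}$. Then $\Lambda_m\lesssim m2^k$ on $I_k\setminus I_{k+1}$, and $\Lambda_m\lesssim m2^J$ on $I_J$. If $\|g\|_{s,p}\le1$, splitting (2.4) at $j=k$ gives $\|g1_{I_k}\|_p\lesssim4^{-k/p}A_k$. By the Schwarz inequality, $\int_{I_k}|g|^{p/2}\lesssim4^{-k}A_k^{p/2}$. Summing over $k\le J$ reverses (3.9). ∎

**4. The estimators and their risk.** Let $X_1,\dots,X_n$ be independent with density $f\in L^p(K)$. Form the histogram

$$h_{m,n}=\sum_i\frac{\#\{l:X_l\in Q_i\}}{n|Q_i|}\,1_{Q_i},$$

and let $f_{m,n}$ be a polynomial $P\in\Pi_m$ minimizing $\|h_{m,n}-H_mP\|_p$. A minimizer exists by (2.2). We fix one for each of the finitely many possible histograms. For $p=2$ this is a weighted least squares fit.

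The degrees $m_n$ are any positive integers with

$$m_n^{2s}W_{m_n}\asymp n.\tag{4.1}$$

For example, take the least $m$ with $m^{2s}W_m\ge n$. The properties of $W_m$ noted after (1.3) give $m_n\to\infty$ and $m_{n+1}\lesssim m_n$. From now on constants may also depend on $L$ and on the constants in (4.1).

LEMMA 4.2. *If $f\in\mathcal F(L)$ and $m=m_n$, then $\mathbf E\|f-f_{m,n}\|_p^p\lesssim m^{-sp}$.*

Proof. Let $P\in\Pi_m$ be a best approximation to $f$. By (2.2) and minimality,

$$\|f_{m,n}-P\|_p\le2\|H_m(f_{m,n}-P)\|_p\le4\|h_{m,n}-H_mP\|_p.$$

Hence

$$\|f-f_{m,n}\|_p\le5E_m(f)_p+4\|h_{m,n}-H_mf\|_p.$$

The $p$-th absolute central moment of a binomial variable with mean $\mu$ is at most $\mu^{p/2}$ for $p\le2$. For $p>2$ it is $\lesssim\mu^{p/2}+\mu$ by Rosenthal's inequality. Put $v=\Lambda_mH_mf/n$. Applying these bounds on each cell, and then Hölder's inequality, we get

$$\mathbf E\|h_{m,n}-H_mf\|_p^p\lesssim\|v\|_{p/2}^{p/2}+1_{\{p>2\}}\|v\|_{p/2}\|\Lambda_m/n\|_p^{p-2}.$$

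Lemma 2.6 and (4.1) give $\|v\|_{p/2}\lesssim m^{-2s}$ and $\|\Lambda_m/n\|_p\lesssim m^{-s}$. ∎

LEMMA 4.3. *Let $L>0$. For all large $n$, every estimator $\hat f$ satisfies*

$$\sup_{f\in\mathcal F(L)}\mathbf E\|f-\hat f\|_p^p\gtrsim m_n^{-sp}.$$

Proof. We use Assouad's method. Let $m=m_n$, take $F$ from Lemma 2.6(c), and put $a=(F\Lambda_m/n)^{1/2}$. This function is $m$-tempered, and $\|a\|_p\asymp m^{-s}$. For $\epsilon=(\epsilon_i)$ with $\epsilon_i\in\{0,1\}$ define

$$g_\epsilon=F+\sum_i\epsilon_ia(z_i)\psi_i,\qquad f_\epsilon=|K|^{-1}+\kappa(g_\epsilon-\bar g_\epsilon),$$

where the bar denotes the mean over $K$. We have $g_\epsilon-F\in\Pi_m$ and $0\le g_\epsilon-F\le T_ma\lesssim a$. Hence $\|g_\epsilon\|_{s,p}\lesssim1$. For a small constant $\kappa>0$ it follows that $f_\epsilon\ge\kappa F$ and $f_\epsilon\in\mathcal F(L)$.

Let $\epsilon$ and $\epsilon'$ differ only in the $i$-th place. By 3° and (1.2), $\bar\psi_i\lesssim1/\Lambda_m(z_i)$, so $\bar\psi_i\le1/4$ for large $n$. Therefore $|f_\epsilon-f_{\epsilon'}|\gtrsim\kappa a$ on $Q_i$.

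Next, $F$ is $m$-tempered, and $1\le F\lesssim\Lambda_m$ by Lemma 2.1(c) with $r=1$. Thus

$$\int_K\frac{(f_\epsilon-f_{\epsilon'})^2}{f_\epsilon}\lesssim\kappa a(z_i)^2\left(\frac1{F(z_i)\Lambda_m(z_i)}+\frac1{\Lambda_m(z_i)^2}\right)\lesssim\frac\kappa n.$$

The $\chi^2$ divergence between the two laws of the sample is then at most $e^{C\kappa}-1$. Fix $\kappa$ so that this is at most 1. The total variation distance is then at most $1/2$, and for $x\in Q_i$

$$\mathbf E_\epsilon|\hat f(x)-f_\epsilon(x)|^p+\mathbf E_{\epsilon'}|\hat f(x)-f_{\epsilon'}(x)|^p\gtrsim a(x)^p.$$

Average over $\epsilon$, integrate over $Q_i$ and sum over $i$. The average risk is $\gtrsim\|a\|_p^p\asymp m^{-sp}$. ∎

MAIN THEOREM. *Let $K\subset\mathbb R^d$ be a convex body, normalized as in Section 1, and let $1\le p<\infty$ and $s>0$. With $m_n$ as in (4.1), put $f_n=f_{m_n,n}$ and $r_n=m_n^{-s}$. For a density $f\in L^p(K)$, each of the following statements implies the other:*

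(i) $E_m(f)_p=O(m^{-s})$ *as* $m\to\infty$;

(ii) $\mathbf E\|f-f_n\|_p^p=O(r_n^p)$ *as* $n\to\infty$.

*The rate is minimax: for each $L>0$ and all large $n$,*

$$\sup_{f\in\mathcal F(L)}\mathbf E\|f-f_n\|_p^p\asymp\inf_{\hat f}\sup_{f\in\mathcal F(L)}\mathbf E\|f-\hat f\|_p^p\asymp r_n^p.$$

*It has the following size.*

(A) *If $p<4$ and $s>d(1-2/p)$, in particular whenever $p\le2$, then for every $K$ one may take $m_n=[n^{1/(2s+d)}]$, and $r_n\asymp n^{-s/(2s+d)}$.*

(B) *In the remaining case $\theta\ge0$ we have $r_n\le n^{-s/(2s+d+\theta)+o(1)}$, with equality for polytopes. For an interval, $r_n\asymp((\log n)^\nu/n)^{s/(2s+1+\theta)}$.*

(C) *If $p\ge4$, or if $\theta\ge0$ and $K$ is a polytope, then $r_nn^{s/(2s+d)}\to\infty$.*

Proof. A density satisfying (i) belongs to some $\mathcal F(L)$, so Lemma 4.2 gives (ii).

Conversely, $f_n\in\Pi_{m_n}$, so $E_{m_n}(f)_p\le\|f-f_n\|_p$ for every sample. Thus (ii) gives $E_{m_n}(f)_p=O(m_n^{-s})$. For large $m$ take the last $n$ with $m_n\le m$. Then $m<m_{n+1}\lesssim m_n$ and $E_m(f)_p\le E_{m_n}(f)_p$, which proves (i).

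The minimax assertion follows from Lemmas 4.2 and 4.3. Statements (A)–(C) follow from (4.1) and Proposition 3.8. ∎

On $[0,1]$ let $\varphi(x)=\sqrt{x(1-x)}$. For any integer $k>s$, condition (i) is then equivalent to $\omega_{k,\varphi}(f;\delta)_p=O(\delta^s)$, where $\omega_{k,\varphi}$ is the Ditzian–Totik modulus ([10], Chapter 7).

The polynomial $f_n$ need not be a density. In the setting of [4], however, the minimax rate is also attained by Ciesielski's own estimator, which is a density, once its degree is raised. Let

$$N_{i,m}(x)=\binom mix^i(1-x)^{m-i},\qquad R_m(x,y)=(m+1)\sum_iN_{i,m}(x)N_{i,m}(y).$$

For smooth densities, the variance order $\sqrt m/n$ of Bernstein-type estimators goes back to Vitale [17]. The densities below may be unbounded.

PROPOSITION 4.4. *Let $f\in L^2[0,1]$ be a density and $0<\alpha<1$. Put $m=[n^{2/(4\alpha+1)}]$ and $\hat f_n=n^{-1}\sum_lR_m(X_l,\cdot)$. Then*

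$$\omega_{2,\varphi}(f;\delta)_2=O(\delta^{2\alpha})\iff\mathbf E\|f-\hat f_n\|_2^2=O(n^{-4\alpha/(4\alpha+1)}).$$

Proof. Write $R_mf=\mathbf E\hat f_n$. By [4], (2.14) and Corollary 3.14, the bias $\|f-R_mf\|_2$ is nonincreasing in $m$, and it is $O(m^{-\alpha})$ exactly when the condition on the modulus holds. The risk dominates the squared bias, and consecutive degrees have bounded ratio. This proves the implication from right to left.

For the converse, the classical bound $N_{i,m}(y)\lesssim1/(\sqrt m\,\varphi(y))$ gives $R_m(y,x)\lesssim\sqrt m/\varphi(y)$. Since $\int R_m(y,x)\,dx=1$, the integrated variance is $\lesssim(\sqrt m/n)\int f/\varphi$. By (2.5), $f\in L^b$ for some $b>2$, so the last integral is finite. The risk is therefore $O(m^{-2\alpha}+\sqrt m/n)$. ∎

**5. Algorithm for unknown smoothness.** Let $p=2$. We remove the dependence on $s$ by thresholding whole levels, a device used for wavelets by Kerkyacharian, Picard and Tribouley [16].

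Let $V_0=\Pi_1$, and for $j\ge1$ let $V_j$ be the orthogonal complement of $\Pi_{2^{j-1}}$ in $\Pi_{2^j}$. Let $k_j$ be the kernel of the orthogonal projection onto $V_j$. Put $N_j=2^{jd}$ and $t_j=N_j/n$. From the sample compute

$$Y_j=\frac1n\sum_lk_j(X_l,\cdot),\qquad U_j=\frac1{n(n-1)}\sum_{i\ne l}k_j(X_i,X_l),$$

and set

$$\tilde f_n=\sum_{j:\ N_j\le n/\log^4n}Y_j\,1_{\{U_j>t_j\}}.$$

We need the inequality of Giné, Latała and Zinn ([13], Theorem 3.3, combined with decoupling [8]), in the following weakened form. Let $h$ be bounded and symmetric, with $\mathbf Eh(x,X_1)=0$ for all $x$. Put

$$M_1^2=n^2\,\mathbf Eh^2(X_1,X_2),\qquad M_2^2=n\sup_x\mathbf Eh^2(x,X_1),\qquad M_3=\|h\|_\infty.$$

Then, with absolute constants,

$$\mathbf P\Big\{\Big|\sum_{i\ne l}h(X_i,X_l)\Big|\ge z\Big\}\le C\exp\Big(-c\min\Big\{\frac z{M_1},\Big(\frac z{M_2}\Big)^{2/3},\Big(\frac z{M_3}\Big)^{1/2}\Big\}\Big).\tag{5.1}$$

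THEOREM 5.2. *For every convex body $K$, every density $f\in L^2(K)$ and every $s>0$,*

$$E_m(f)_2=O(m^{-s})\iff\mathbf E\|f-\tilde f_n\|_2^2=O(n^{-2s/(2s+d)}).$$

*The bound on the right holds uniformly on each $\mathcal F(L)$.*

Proof. Let $g_j$ be the projection of $f$ onto $V_j$, so that $\beta_j:=\|g_j\|_2^2=\mathbf EU_j$. Put

$$\varepsilon_j^2=N_j^{-2}\int_Kf^2\Lambda_{2^j}\lesssim\int_Kf^2\min(1,\Lambda^*/N_j).$$

By Theorem 3.7 and dominated convergence, $\varepsilon_j\to0$. Lemma 2.1(c) gives $k_j(x,x)\lesssim\Lambda_{2^j}(x)\lesssim N_j^2$. Using that lemma with the Schwarz inequality, and then $2f(x)f(y)\le f(x)^2+f(y)^2$, we obtain

$$\int_KP^2f\lesssim\varepsilon_jN_j\|P\|_2^2\ \text{ for }P\in V_j,\qquad\mathbf Ek_j^2(X_1,X_2)\lesssim\varepsilon_j^2N_j^2.\tag{5.3}$$

With $h(x,y)=k_j(x,y)-g_j(x)-g_j(y)+\beta_j$, Hoeffding's decomposition reads

$$U_j-\beta_j=\frac2n\sum_l(g_j(X_l)-\beta_j)+\frac1{n(n-1)}\sum_{i\ne l}h(X_i,X_l).\tag{5.4}$$

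By (5.3),

$$\operatorname{Var}U_j\lesssim\varepsilon_j\beta_jt_j+\varepsilon_j^2t_j^2.\tag{5.5}$$

Suppose first that the risk has the stated order. For large $j$ with $\beta_j>0$ take $n=[N_j/(2\beta_j)]$, so that $\beta_j\le t_j/2$. By (5.5) and Chebyshev's inequality, level $j$ is absent from $\tilde f_n$ with probability at least $1/2$. Hence

$$\beta_j/2\le\mathbf E\|f-\tilde f_n\|_2^2=O\big((\beta_j/N_j)^{2s/(2s+d)}\big).$$

Thus $\beta_j=O(2^{-2js})$, and summation gives $E_m(f)_2=O(m^{-s})$.

Now let $f\in\mathcal F(L)$, so that $\beta_j\le C2^{-2js}$, and let $n$ be large. By (2.5), $\|f\|_b\lesssim1$ for some finite $b>2$. Put $\gamma=1-2/b$. Hölder's inequality and Theorem 3.7 give

$$\varepsilon_j^2\lesssim N_j^{-\gamma}\|f\|_b^2\|\Lambda^*\|_1^\gamma\lesssim N_j^{-\gamma}.$$

Let $j_0$ be the least $j$ with $C2^{-2js}\le t_j/2$. Then $t_{j_0}\asymp2^{-2j_0s}\asymp n^{-2s/(2s+d)}$.

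Every level $j<j_0$ lies in the range of summation and contributes to the risk at most

$$\mathbf E\|Y_j-g_j\|_2^2+\beta_j\mathbf P\{U_j\le t_j\}.$$

The first term is at most $n^{-1}\int k_j(x,x)f(x)\,dx\lesssim W_{2^j}/n\lesssim t_j$, by Proposition 3.8(a). The second is $\lesssim t_j$ as well: trivially if $\beta_j\le2t_j$, and by (5.5) otherwise. These levels together contribute $\lesssim t_{j_0}$.

For the remaining levels, $\sum_{j\ge j_0}\beta_j\lesssim t_{j_0}$. At most $O(\log n)$ of them lie in the range of summation, and for these $\|Y_j-g_j\|_2^2\lesssim N_j^2\le n^2$. It therefore suffices to show that, for such $j$, each term on the right of (5.4) exceeds $t_j/4$ with probability $O(n^{-4})$.

For the first term, $\int g_j^2f\lesssim\varepsilon_jN_jt_j$ and $\|g_j\|_\infty\lesssim N_j2^{-js}$. Bernstein's inequality bounds the probability by $\exp(-c\min(1/\varepsilon_j,2^{js}))$.

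For the second term use (5.1) with $z=n(n-1)t_j/4\asymp nN_j$. By (5.3), applied in particular to $P=k_j(x,\cdot)-g_j$,

$$M_1\lesssim n\varepsilon_jN_j,\qquad M_2^2\lesssim n\varepsilon_jN_j^3,\qquad M_3\lesssim N_j^2.$$

Hence $z/M_1\gtrsim1/\varepsilon_j$, $(z/M_2)^2\gtrsim1/\varepsilon_j$ and $z/M_3\gtrsim\log^4n$. For $j\ge j_0$, both $1/\varepsilon_j$ and $2^{js}$ exceed a fixed positive power of $n$. Both probabilities are therefore $O(\exp(-c\log^2n))$, as required. ∎
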